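# Consistency of Hierarchical Semi-Supervised Learning on Graphs: Sharp Label Thresholds for Probit and One-Hot Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probit and one-hot methods extend $J$ noisy labels to the $N$ nodes of a graph using a Gaussian prior with covariance $\tau^{2\alpha}(L+\tau^2I)^{-\alpha}$. Their accuracy is sensitive to $\tau$ and $\alpha$. Hoffmann, Hosseini, Ren and Stuart proposed hierarchical Bayes as the remedy and asked whether it learns the right $\tau$. We determine what hierarchical and empirical Bayes do on large graphs. When $J\sim c\log N$, both undergo a sequence of sharp phase transitions: they converge to the best classifier built from exactly $r(c)$ Laplacian eigenfunctions, with $r(c)$ given by an explicit formula. For small $c$ the limit favours the same label at every node. This holds for kernel graphs, stochastic block models and regular block models of bounded degree. For Gaussian and similar kernels, the methods are universally consistent if and only if $J/\log N\to\infty$. For fixed $\alpha$ and clusters joined by weights of size $\epsilon$, the threshold is instead $J\asymp N\epsilon^\alpha$, and we give conditions under which the posterior learns the scaling $\epsilon\ll\tau^2\ll1$.

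## 1. Introduction

Graph-based semi-supervised learning (SSL) uses a large unlabelled data set to build a prior, and a few labels to turn that prior into a classifier. Existing consistency results for the probit and one-hot methods on clustered graphs require the parameters of the prior to be matched to the graph. The natural alternative is to infer them from the labels. The goal of this article is to find exactly when that works.

The answer depends on the amount of unlabelled data, in an unexpected direction. Each eigenvector that the posterior uses, beyond the first, must be paid for with a number of labels proportional to $\log N$. For a given labelling budget, enlarging the unlabelled data set can therefore take the method from optimal prediction to majority label propagation.

### 1.1. Background And Literature Review

The Bayesian form of graph-based probit is described in [2]. Hoffmann, Hosseini, Ren and Stuart [10] studied the probit and one-hot minimizers on a fixed graph whose clusters are joined by weights of size $\epsilon$. They proved small-noise consistency when $\tau\to0$ and $\epsilon=o(\tau^2)$, and observed numerically that other choices can propagate the majority label. They left open whether a hierarchical method can learn this scaling. They also asked about mislabelled points and stochastic block models. Posterior contraction for the related regression problem is proved in [1], again on a fixed graph with $\tau$ tuned to $\epsilon$. Hierarchical classifiers are studied numerically in [5, 8].

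The closest theoretical results on hierarchical graph priors are positive. Kirichenko and van Zanten [11] obtain adaptive rates when every node is labelled and the spectrum resembles that of a grid. Sanz-Alonso and Yang [18] and Rosa and Rousseau [17] obtain contraction rates on geometric graphs for priors truncated to a limited number of eigenvectors. The rates in [17] are adaptive, and assume that $N$ is at most polynomial in $J$. These results do not cover the untruncated prior with very few labels.

Laplacian regularization of a fixed low order is known to degenerate as $N\to\infty$ [16], and raising $\alpha$ is a standard cure [6]. The obstruction found here remains when $\alpha$ is unrestricted: good parameters exist, but the marginal likelihood rejects them. The cause is the Occam factor [15], whose tendency to produce underfitting is discussed in [14]. We compute its exponent for graph priors.

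We work in the fixed-kernel limit of [12, 21] and with two random graph models. Gaussian processes on locally tree-like graphs are also studied in [19]. Our proofs follow the usual scheme of comparing upper and lower bounds on the evidence [7].

### 1.2. Problem Setup And Preliminaries

Each node $j\in Z=\{1,\dots,N\}$ has a feature $x_j$ and a label $y_j$ from one of $M$ classes. Labels are revealed on $Z'=\{1,\dots,J\}$. Given symmetric weights $W$ with degree matrix $D={\rm diag}(d_j)$, put
$$A=D^{-1/2}WD^{-1/2},\qquad L=I-A .$$

Let $q=M-1$, and let $S$ map $\mathbb R^q$ to the classes. It is the sign function for probit and the one-hot map of section 3 in general. The statistical model is
$$y_j=S(v_j),\qquad v_j=u_j+\gamma\eta_j .$$
Here the $\eta_j$ are independent standard Gaussian vectors, and the $q$ coordinates of $u$ are independent centred Gaussian fields with covariance $C_{\tau,\alpha}=\tau^{2\alpha}(L+\tau^2I)^{-\alpha}$. Each coordinate of $v$ then has covariance $g(A)$, where
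$$g(\mu)=\gamma^2+\Big(1+\frac{1-\mu}{\tau^2}\Big)^{-\alpha},\qquad \mu\in[-1,1].\tag{1.1}$$
We call (1.1) a *Matérn filter*. Since $S$ is scale invariant, an amplitude in front of $C_{\tau,\alpha}$ can be absorbed into $\gamma$.

Matérn filters belong to the class $\mathcal G$ of all mixtures of heat kernels,
$$g(\mu)=\int_{[0,\infty)}e^{-t(1-\mu)}\,\nu(dt),\tag{1.2}$$
with $\nu$ a finite nonzero measure. Every $g\in\mathcal G$ is positive, nondecreasing and log-convex.

Let $\mathsf Q_g$ be the law of $v$, and let $Y$ be the event that $S(v_j)=y_j$ for all $j\in Z'$. The number $\mathsf Q_g(Y)$ is the marginal likelihood, or *evidence*.

**Problem 1.1 (Hierarchical SSL).** Predict the label of $j\notin Z'$ by $\hat p_j(i)=\mathsf Q(S(v_j)=i\mid Y)$, with $\mathsf Q$ given by one of two methods.

* *Hierarchical Bayes.* $\mathsf Q$ is the joint law of $(g,v)$ when $g$ is a Matérn filter drawn from a fixed hyperprior $\pi$. We assume that $z=(\log\tau,\log\alpha,\log\gamma)$ has a density bounded below by a positive multiple of some negative power of $1+|z|$.
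* *Empirical Bayes.* $\mathsf Q=\mathsf Q_{\hat g}$, where $\hat g$ attains at least half the supremum of the evidence and is selected measurably from the function $g\mapsto\mathsf Q_g(Y)$. The search ranges over the Matérn filters or any larger subset of $\mathcal G$. ◊

### 1.3. Main Contributions

The true labels have conditional law $p(\cdot\mid x_j)$. This law need not come from the model or be constant on clusters, and its noise does not vanish.

**Definition 1.2.** A method *converges to* a conditional law $p'$ if
$$\frac1N\sum_{j\notin Z'}\|\hat p_j-p'(\cdot\mid x_j)\|_1\to0\quad\text{in probability.}$$
It is *consistent* if it converges to $p$.

In our graph models $A$ has limiting isolated eigenvalues $1=\mu_1>\mu_2\ge\cdots$ above a spectral edge $\mu_*$. Let $\ell_r$ be the smallest cross-entropy risk of a latent function spanned by the first $r$ limiting eigenfunctions. Define
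$$\Omega_r=\frac{M-1}{2}\sum_{k\le r}\frac{\mu_k-\mu_r}{\mu_r-\mu_*}.\tag{1.3}$$
The following informal statements assume $\log\log N\ll J\ll N$.

**Theorem 1.3 (Sharp thresholds).** *Suppose the labels are noisy, $J/\log N\to c<\infty$, and $r$ uniquely minimizes $c\,\ell_r+\Omega_r$. Then both methods converge to the best model on the first $r$ eigenfunctions. If $r=1$, this model ranks the classes in the same order at every node. If $r\ge2$, the learned parameters satisfy $\tau\to\infty$ and $\alpha/\tau^2\sim\log N/(\mu_r-\mu_*)$.*

**Theorem 1.4 (Universal consistency).** *On graphs built from a Gaussian kernel, each method is consistent for every nontrivial label law if and only if $J/\log N\to\infty$. Truncating the prior to a slowly growing number of eigenvectors removes this requirement.*

**Theorem 1.5 (Learning $\tau$ from $\epsilon$).** *Fix $\alpha$, and let the clusters be joined by weights of size $\epsilon\to0$. Both methods lose the clusters if $J\ll N\epsilon^\alpha$ and label them correctly if $J\gg N\epsilon^\alpha$. If $N\epsilon^\alpha$ is polynomially small and $J\ll N^{1/4}$, the posterior under a log-Cauchy hyperprior concentrates on $\epsilon\ll\tau^2\ll1$.*

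The formal statements are Theorems 2.8, 2.9 and 2.11 and Proposition 2.10 for probit, and Theorem 3.1 for one-hot.

**Remark 1.6.** Formula (1.3) has a simple origin. On the labelled nodes, the roughly $N$ eigenvectors at or below $\mu_*$ act as white noise. The $r$-th eigenvector is visible above this noise only if $g(\mu_r)/g(\mu_*)$ is about $N$ or more. Log-convexity then forces the variance of the $k$-th eigenvector, for $k<r$, to be too large by a factor $N^{(\mu_k-\mu_r)/(\mu_r-\mu_*)}$. The prior probability that all these coefficients are nevertheless of order one is about $N^{-\Omega_r}$. This competes with the likelihood $e^{-J\ell_r}$. ◊

### 1.4. Outline

Section 2 treats probit, and section 3 extends the results to one-hot. Section 4 evaluates the thresholds for block models, and section 5 concludes. Appendix A contains the spectral estimates.

### 1.5. Notation

The eigenvalues of $A$ are $1=\hat\mu_1\ge\hat\mu_2\ge\cdots$. Its eigenvectors $\hat\phi_k$ are orthonormal for the norm $\|F\|_N^2=N^{-1}\sum_j|F_j|^2$, and $\Pi_m$ is the orthogonal projection onto the first $m$ of them. A prime on a vector or matrix denotes restriction to $Z'$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

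Limits are taken as $N\to\infty$. Relations between data-dependent quantities hold on events whose probability tends to one. The constant $C$ may change from line to line, $\asymp$ means equality up to positive constant factors, and $\omega(J)$ is a quantity whose ratio to $J$ tends to $+\infty$.

## 2. Binary Classification: The Probit Method

In this section $M=2$ and $S={\rm sgn}$. We keep $q=1$ as a symbol because section 3 reuses the arguments. Subsections 2.1 and 2.2 introduce the data and the likelihood. Subsection 2.3 reduces the prior to a low-dimensional signal plus white noise. Subsection 2.4 bounds the evidence, and subsection 2.5 proves the main results.

### 2.1. Set-Up

**Assumption 1.** The graph follows one of three models.

* **(G1) Kernel graphs.** The $x_j$ are i.i.d. from a probability space $(\mathcal X,\rho)$, with $w_{jj}=0$ and $w_{jk}=\kappa(x_j,x_k)$ for $j\ne k$. The kernel is bounded, symmetric and nonnegative, and $d(x)=\int\kappa(x,x')\rho(dx')$ is bounded away from zero.
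* **(G2) Random graphs.** With $x_j$ and $\kappa$ as above, the weights $w_{jk}$, $j<k$, are conditionally independent Bernoulli variables with means $a_N\kappa(x_j,x_k)\le1$, where $Na_N/\log^2N\to\infty$.
* **(G3) Regular block models.** $\mathcal X$ is the vertex set of a fixed connected $d$-regular multigraph, with $d\ge3$ and loops counted twice, and $\rho$ is uniform. Replace each vertex by $N/|\mathcal X|$ nodes, and each edge by an independent uniform bijection between the corresponding sets of nodes. Number the nodes at random, and let $x_j$ be the vertex from which $j$ came.

**Assumption 2.** Given the features and the graph, the labels are independent with laws $p(\cdot\mid x_j)$. Moreover $J/\log\log N\to\infty$ and $J/N\to0$.

We call $p$ *noisy* if $p(i\mid x)>0$ for every class $i$ and almost every $x$.

The nodes are exchangeable. So if numbers $c_j\ge0$ are computed from the features and the graph in a permutation-equivariant way, Markov's inequality gives
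$$\frac1J\sum_{j\in Z'}c_j=O_{\mathbb P}\Big(\frac1N\sum_{j\in Z}c_j\Big).\tag{2.1}$$

We next define the limiting objects. In (G1) and (G2), $T$ is the integral operator on $L^2(\rho)$ with kernel $\kappa(x,x')/\sqrt{d(x)d(x')}$, and we set $\mu_*=0$ and $\sigma=\delta_0$. In (G3), $T$ is the adjacency matrix of the base graph divided by $d$, we set $\mu_*=2\sqrt{d-1}/d$, and $\sigma$ is the spectral measure of simple random walk on the $d$-regular tree. In every case $\sigma$ has support $[-\mu_*,\mu_*]$.

Let $1=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T$ exceeding $\mu_*$, with orthonormal eigenfunctions $\phi_k$. These are bounded, and $\phi_1\propto\sqrt d$. If the list is finite, continue it with the value $\mu_*$. Call a rank $r$ *admissible* if $\mu_r>\mu_{r+1}$. Except in subsection 2.5.3 we assume $\mu_2<1$, which says that the limit is connected.

Let $V_r$ be the space of $\mathbb R^q$-valued functions whose coordinates lie in the span of $\phi_1,\dots,\phi_r$. Define $\hat V_r$ in the same way from $\hat\phi_1,\dots,\hat\phi_r$.

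### 2.2. The Probit Likelihood

For $v\in\mathbb R^q$ put $\Psi(v;i)=\mathbb P(S(v+\eta)=i)$, where $\eta\sim N(0,I_q)$.

**Lemma 2.1.**

1. *The function $-\log\Psi(\cdot;i)$ is convex, real analytic and at most $C(1+|v|^2)$. Also $\Psi$ is Lipschitz, and $\min_i\Psi(v;i)\to0$ as $|v|\to\infty$.*
2. *Every strictly positive probability vector equals $\Psi(v;\cdot)$ for some $v$.*
3. *The ranking of the classes by $\Psi(av;\cdot)$ is the same for all $a>0$. Off a finite union $\mathcal H$ of hyperplanes, $S$ is locally constant, $S(v)$ is the unique most probable class, and $S(-v)\neq S(v)$.*
4. *For each $\delta>0$ there are finitely many affine functions on $\mathbb R^q$ whose signs determine $\Psi(v;\cdot)$ to within $\delta$.*

*Proof.* Here $\Psi(v;\pm1)$ is the standard normal distribution function at $\pm v$, and the claims are elementary. For the last one, cut the line at quantiles. ∎

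Define the risks
$$\ell(f)=\mathbb E\big[-\log\Psi(f(x_1);y_1)\big],\qquad \ell_r=\inf_{V_r}\ell,\qquad \hat\ell(F)=-\frac1J\sum_{j\in Z'}\log\Psi(F_j;y_j).$$
Convexity and quadratic growth imply
$$|\nabla\log\Psi(v;i)|\le C(1+|v|),\tag{2.2}$$
so $\ell$ is continuous on $L^2(\rho;\mathbb R^q)$.

If $p$ is noisy, then $v\mapsto-\sum_ip(i\mid x)\log\Psi(v;i)$ is convex, analytic and coercive, and hence strictly convex. It follows that $\ell$ is strictly convex. By Fatou's lemma it diverges along every ray, so it is coercive on $V_r$. We denote its unique minimizer there by $f_r$.

The function $f_1$ is a constant vector times $\sqrt d$, so $\Psi(f_1(x);\cdot)$ ranks the classes identically at every $x$. For probit it favours the sign of $\mathbb E[y_1\sqrt{d(x_1)}]$, which is the degree-weighted majority label.

### 2.3. Splitting The Covariance Operator

For a positive semidefinite $N\times N$ matrix $\Gamma$, let
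$$\Delta(\Gamma)=\|\Gamma'-I\|+\frac1N\sum_j|\Gamma_{jj}-1|+\frac JN\|\Gamma\| .$$
Call a data-dependent family of such matrices *white* if $\sup\Delta(\Gamma)\to0$. Since $\Delta$ is convex, the mixtures of a white family form a white family.

**Lemma 2.2.** *Suppose that for each $\delta>0$ there is a positive semidefinite function $R$ of $A$ such that $J\,{\rm tr}R/N\to0$ and $\pm(\Gamma-I)\preceq\delta I+R$ for every $\Gamma$ in a family. Then the family is white.*

*Proof.* By (2.1), ${\rm tr}R'=O_{\mathbb P}(J\,{\rm tr}R/N)$. Since $\|R'\|\le{\rm tr}R'$ and $\|R\|\le{\rm tr}R$, we get $\sup\Delta\le2\delta+o(1)$. ∎

The next proposition is proved in Appendix A.

**Proposition 2.3.** *Under Assumption 1 the following hold.*

*(a) $\max(\hat\mu_k,\mu_*)\to\mu_k$ for each $k$, and $\min_j\hat\phi_1(j)$ is bounded away from zero.*

*(b) For admissible $m$ there is an equivariant linear isometry $\iota:V_m\to\hat V_m$ that maps $V_r$ onto $\hat V_r$ for each admissible $r\le m$. It satisfies $\|\iota f-(f(x_j))_j\|_N\to0$ for each $f\in V_m$.*

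*(c) Suppose $J=O(\log N)$. For each $B>0$ and admissible $r$, there is an admissible $m\ge r$ for which the following family is white:*
$$\frac{e^{tA}(I-\Pi_m)}{\int e^{t\mu}\sigma(d\mu)},\qquad0\le t\le B\log N .$$

A *splitting* of a set $\mathcal G_0\subset\mathcal G$ consists of an integer $m$ and, for each $g\in\mathcal G_0$, an identity
$$g(A)=b\Big(\sum_{k\le m}s_k\hat\phi_k\hat\phi_k^T+\Gamma\Big),\qquad b>0,\ s_k\ge0,\tag{2.3}$$
such that the matrices $\Gamma$ form a white family. Under $\mathsf Q_g$ we may then write
$$v=\sqrt b\,(F+w),\qquad F=\sum_{k\le m}\theta_k\hat\phi_k .$$
Here $\theta_k\sim N(0,s_kI_q)$, each coordinate of $w$ has law $N(0,\Gamma)$, and all of these are independent. For $g\notin\mathcal G_0$ we set $F=0$.

For $U\subset\hat V_m$ define
$$\mathcal I_s(U)=\mathbb E_\theta\big[e^{-J\hat\ell(F)}\mathbf 1_{F\in U}\big].$$
This would equal $\mathsf Q_g(F\in U,\,Y)$ if $\Gamma$ were the identity.

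**Lemma 2.4 (Dimension reduction).** *Consider a splitting of $\mathcal G_0$.*

*(a) Uniformly in $g\in\mathcal G_0$ and $U$, each of $\mathsf Q_g(F\in U,Y)$ and $\mathcal I_s(U)$ is at most $e^{o(J)}$ times the other, plus $e^{-\omega(J)}$. If $J\sup\|\Gamma'-I\|\to0$, the factor $e^{o(J)}$ improves to $1+o(1)$.*

*(b) If $\mathsf Q(Y)\ge e^{-CJ}$ and $\mathsf Q(g\notin\mathcal G_0\mid Y)\to0$, then*
$$\frac1N\sum_{j\notin Z'}\big\|\hat p_j-\mathbb E_{\mathsf Q}[\Psi(F_j;\cdot)\mid Y]\big\|_1\to0 .$$

*Proof.* (a) The event $Y$ depends only on $(F,w')$. On the set $\{|w'|^2\le Jn\}$, the logarithm of the density of $w'$ relative to a standard Gaussian is at most $CJ(1+n)\|\Gamma'-I\|$ in absolute value. For large $n$, the chi-square tail bound gives the complement probability at most $e^{-Jn/10}$ under either law. Let $n\to\infty$ sufficiently slowly.

(b) By the same tail bound, $|w'|^2\le Jn$ with posterior probability tending to one. Condition on $(g,F,w')$, which determines $Y$. Then $w_j\sim N(a_j,\sigma_j^2I_q)$. The Gaussian conditioning formulae and the inequality $(\Gamma^2)'\preceq\|\Gamma\|\,\Gamma'$ give
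$$\sum_j|a_j|^2\le\|\Gamma\|\,\|(\Gamma')^{-1}\|\,|w'|^2\le2nJ\|\Gamma\|,$$
$$\sum_j(\Gamma_{jj}-\sigma_j^2)={\rm tr}\big((\Gamma')^{-1}(\Gamma^2)'\big)\le J\|\Gamma\| .$$
The terms of the second sum are nonnegative. The total variation distance between $N(a_j,\sigma_j^2I_q)$ and $N(0,I_q)$ is at most $C(|a_j|+|\sigma_j^2-1|)$. Its average over $j$ is therefore $O(\sqrt{n\Delta}+\Delta)$, which tends to zero if $n$ grows slowly enough. ∎

### 2.4. Properties Of The Evidence

For either method and any event $E$ concerning $(g,F)$,
$$\mathsf Q(E\mid Y)\le\frac{\sup_g\mathsf Q_g(E\cap Y)}{\mathsf Q(Y)}.\tag{2.4}$$
We now bound the numerator and the denominator.

**Lemma 2.5 (Occam factor).** *Fix admissible ranks $r\le m$, and put ${\rm Occ}(s)=\prod_{k\le r}\max(1,s_k)^{-q/2}$. The following bounds are uniform over sets of $s$ on which their hypotheses hold uniformly.*

*(a) If $m=r$ and $J\min_ks_k\to\infty$, then for each $f\in V_r$,*
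$$\mathcal I_s(\hat V_m)\ge{\rm Occ}(s)\,e^{-J\ell(f)-o(J)}.$$

*(b) If $p$ is noisy and $Js_k\to0$ for $r<k\le m$, then*
$$\mathcal I_s(\hat V_m)\le{\rm Occ}(s)\,e^{-J\ell_r+o(J)}+e^{-\omega(J)}.$$
*For $U=\{\|F-\iota f_r\|_N\ge\zeta\}$ with $\zeta>0$, the same bound holds for $\mathcal I_s(U)$ with $\ell_r+\xi$ in place of $\ell_r$. The constant $\xi>0$ depends on $\zeta$ but not on $s$.*

*Proof.* Proposition 2.3(b), together with (2.1), (2.2) and the law of large numbers, gives $\hat\ell(\iota f)\to\ell(f)$ for each $f\in V_m$. By convexity, this convergence is uniform on bounded sets.

(a) On a fixed ball around $\iota f$, the density of $\theta$ is at least $C^{-1}{\rm Occ}(s)\exp(-C/\min_ks_k)$, and the exponential is $e^{-o(J)}$. Integrate over the ball, and then let its radius tend to zero.

(b) Choose a radius $R_0$ such that $\ell\ge\ell(0)+2$ on the corresponding sphere in $V_m$. Uniform convergence and convexity give $\hat\ell(F)\ge\|F\|_N/R_0-1$ on all of $\hat V_m$. Therefore
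$$\mathbb E_\theta e^{-\hat\ell(F)}\le C\prod_{k\le m}\mathbb E\, e^{-|\theta_k|/(mR_0)}\le C\,{\rm Occ}(s),$$
and for every $U$,
$$\mathcal I_s(U)\le C\,{\rm Occ}(s)\exp\big(-(J-1)\inf_U\hat\ell\big).$$

Choose $\delta_N\to0$ so that $\delta_N^2/(Js_k)\to\infty$ for $k>r$. The event ${\rm dist}(F,\hat V_r)>\delta_N$ has prior probability $e^{-\omega(J)}$. Off this event, the linear lower bound and locally uniform convergence give $\hat\ell\ge\ell_r-o(1)$. If also $\|F-\iota f_r\|_N\ge\zeta$, uniqueness of $f_r$ gives $\hat\ell\ge\ell_r+\xi$. ∎

We use the conventions $\Omega_1/0=0$ and $\Omega_r/\infty=0$.

**Lemma 2.6 (Lower bound).** *Suppose $J/\log N\to c\in[0,\infty]$. Let $r$ be admissible, with $r=1$ if $c=0$. Then for each $f\in V_r$,*
$$\mathsf Q(Y)\ge\exp\big(-J(\ell(f)+\Omega_r/c)-o(J)\big).$$

*Proof.* Fix $a>1/(\mu_r-\mu_*)$. If $c=\infty$, also require $a>2/(\mu_r-\mu_{r+1})$. Put $t=a\log N$, and consider the Matérn filters with
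$$\tau^2\in[t,2t],\qquad \alpha/\tau^2\in[t,t+1],\qquad N\gamma^2e^{t(1-\hat\mu_r)}\in[1,2].$$
In the coordinates $z$, this set has volume of order $1/t$ and lies where $|z|=O(\log N)$. Its hyperprior mass is thus at least $(\log N)^{-C}=e^{-o(J)}$. For both methods it suffices to bound $\mathsf Q_g(Y)$ from below uniformly on this set.

Expanding the logarithm gives $g(\mu)-\gamma^2\asymp e^{-t(1-\mu)}$ uniformly on $[-1,1]$. Hence (2.3) holds with $m=r$, $b=\gamma^2$ and
$$s_k\asymp e^{t(\hat\mu_k-\hat\mu_r)},\qquad 0\preceq\Gamma-I\preceq R:=CNe^{t(A-\hat\mu_r)}(I-\Pi_r).$$
Choose a fixed $n\ge r$ with $a(\mu_r-\mu_{n+1})>1$. Then
$${\rm tr}R/N\le CnN^{-a(\mu_r-\mu_{r+1})+o(1)}+CN^{1-a(\mu_r-\mu_{n+1})+o(1)} .$$
This decays like a power of $N$, and is $O(1/N)$ when $c=\infty$. In all cases $J\,{\rm tr}R/N\to0$, so Lemma 2.2 shows that we have a splitting.

If $r=1$ then ${\rm Occ}(s)\asymp1$. Otherwise
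$$-\log{\rm Occ}(s)=\Big(\frac{qa}2\sum_{k\le r}(\mu_k-\mu_r)+o(1)\Big)\log N=O(J).$$
Apply Lemmas 2.5(a) and 2.4(a). If $0<c<\infty$, finish by letting $a\downarrow1/(\mu_r-\mu_*)$. ∎

The next lemma excludes very steep filters, which makes it unnecessary to restrict the parameters to a compact set. Put $t(g)=\log(g(1)/g(\mu_*))$.

**Lemma 2.7.** *Suppose at least two classes have positive probability. Then there is $\xi_0>0$ such that $\mathsf Q_g(Y)\le C\sqrt N e^{-\xi_0t(g)}$ for all $g\in\mathcal G$.*

*Proof.* With probability tending to one, two nodes $j,k\in Z'$ have different labels. Write $v=\theta\hat\phi_1+v^\perp$, where $\theta\sim N(0,g(1)I_q/N)$ is independent of $v^\perp$. Each entry of $v^\perp$ has variance at most $g(\hat\mu_2)$.

On $Y$ the points $\theta+v_j^\perp/\hat\phi_1(j)$ and $\theta+v_k^\perp/\hat\phi_1(k)$ have different classes. Thus $\theta$ lies within distance $C(|v^\perp_j|+|v_k^\perp|)$ of $\mathcal H$. Conditioning on $v^\perp$ gives
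$$\mathsf Q_g(Y)\le C\sqrt{Ng(\hat\mu_2)/g(1)} .$$
Monotonicity and log-convexity give
$$\log\frac{g(\hat\mu_2)}{g(1)}\le-t(g)\,\frac{1-\max(\hat\mu_2,\mu_*)}{1-\mu_*}.$$
Since $\mu_2<1$, the claim follows. ∎

### 2.5. Consistency Of Hierarchical Probit

#### 2.5.1. Logarithmically Many Labels

**Theorem 2.8.** *Suppose Assumptions 1 and 2 hold, $\mu_2<1$, $p$ is noisy, and $J/\log N\to c\in[0,\infty)$. Suppose $r$ is the unique minimizer of $c\,\ell_r+\Omega_r$ among admissible ranks. Then:*

*(a) Both methods converge to $\Psi(f_r(x);\cdot)$.*

*(b) If $r\ge2$ and the filters are Matérn, then in posterior probability*
$$\tau\to\infty,\qquad \frac{\alpha}{\tau^2\log N}\to\frac1{\mu_r-\mu_*}.$$
*For empirical Bayes, these limits hold for the selected parameters.*

The numbers $\Omega_r$ increase strictly from $\Omega_1=0$, and diverge if there are infinitely many admissible ranks. The minimizer is therefore unique outside a discrete set of values of $c$, and is a nondecreasing step function $r(c)$. Its first jump is at
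$$c_1=\inf_{r\ge2}\frac{\Omega_r}{\ell_1-\ell_r}\ \ge\ \frac{(M-1)(1-\mu_2)}{2(\mu_2-\mu_*)\log M},\tag{2.5}$$
where the infimum is over admissible ranks. The lower bound does not depend on the labels.

*Proof.* *Step 1: restricting the filter.* Lemma 2.6 gives
$$\mathsf Q(Y)\ge\exp\big(-J(\ell_r+\Omega_r/c)-o(J)\big).\tag{2.6}$$
By Lemma 2.7 and (2.4), the posterior concentrates on $\mathcal G_0=\{g:t(g)\le B\log N\}$ for a large fixed $B$. For $g\in\mathcal G_0$ define
$$h(\mu)=\frac{\log(g(\mu)/g(\mu_*))}{\log N}.$$
This function is convex and nondecreasing, with $h(\mu_*)=0$ and $h(1)\le B$. For $\mu_*\le\mu<1$, its Lipschitz constant on $[-1,\mu]$ is at most $B/(1-\mu)$. Since $\mu_*$ is the top of the support of $\sigma$, it follows that
$$b:=\int g\,d\sigma=g(\mu_*)N^{o(1)}\quad\text{uniformly on }\mathcal G_0 .$$

*Step 2: splitting.* In (1.2), the times $t>B'\log N$ contribute at most $g(1)N^{-B'(1-\mu)}$ to $g(\mu)$. For a large fixed $B'$, this is at most $b/N$ whenever $\mu\le\max(\hat\mu_2,\mu_*)$.

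Take $m\ge r$ from Proposition 2.3(c), applied with $B'$. The matrix $\Gamma=g(A)(I-\Pi_m)/b$ is then $1-O(1/N)$ times a mixture of that white family, plus an error of norm at most $1/N$. We obtain a splitting of $\mathcal G_0$ with
$$s_k=\frac{g(\hat\mu_k)}{Nb}=N^{h(\mu_k)-1+o(1)},\qquad k\le m.\tag{2.7}$$

*Step 3: the cost of each rank.* Fix a small $\delta>0$. Let $n=n(g)$ be the largest $k\le m$ with $h(\mu_k)\ge1-\delta$, and put $n=1$ if there is none. This rank is admissible, and $s_k\le N^{-\delta/2}$ for $k>n$. Lemmas 2.4(a) and 2.5(b) give
$$\mathsf Q_g(Y)\le e^{-J\ell_n+o(J)}\prod_{k\le n}\max(1,s_k)^{-q/2}+e^{-\omega(J)}.\tag{2.8}$$
If $n=1$, we bound the product by one. If $n\ge2$, convexity of $h$ gives
$$h(\mu_k)\ge(1-\delta)\frac{\mu_k-\mu_*}{\mu_n-\mu_*},\qquad k\le n.\tag{2.9}$$
By (2.7), the product is then at most $N^{-\Omega_n+C\delta+o(1)}$, with $C$ independent of $\delta$.

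Now compare (2.8) with (2.6). If $c>0$ and $\delta$ is small, uniqueness of the minimizer shows that every filter with $n(g)\ne r$ has evidence exponentially smaller than $\mathsf Q(Y)$. If $c=0$, then $r=1$, and filters with $n(g)\ge2$ have evidence $e^{-\omega(J)}$. In both cases $n(g)=r$ with posterior probability tending to one.

On the event $\|F-\iota f_r\|_N\ge\zeta$, the first term in (2.8) with $n=r$ gains a factor $e^{-J\xi}$. Choosing $\delta$ small in terms of $\xi$ shows that this event has vanishing posterior probability. Part (a) follows from Lemma 2.4(b), Proposition 2.3(b) and the Lipschitz property of $\Psi$.

*Step 4: the parameters.* Let $r\ge2$, so that $c>0$, and put $h_0(\mu)=(\mu-\mu_*)/(\mu_r-\mu_*)$. If $n(g)=r$ and $h(1)\ge h_0(1)+\zeta$, our bound on the product in (2.8) gains a factor $N^{-q\zeta/2}$. For small $\delta$ these filters are also negligible. Hence, in posterior probability,
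$$h(\mu_*)=h_0(\mu_*),\qquad h(\mu_r)\ge h_0(\mu_r)-o(1),\qquad h(1)\le h_0(1)+o(1).$$
Since $\mu_*<\mu_r<1$, convexity forces $h\to h_0$ on $[\mu_*,1]$.

For $\mu>\mu_*$ we then have $g(\mu)/\gamma^2\ge g(\mu)/g(\mu_*)\to\infty$, so $\gamma^2$ is negligible in (1.1). Consequently
$$\frac{\alpha\log(1+\lambda/\tau^2)}{\log N}\to\frac{\lambda}{\mu_r-\mu_*},\qquad0<\lambda<1-\mu_* .$$
The ratio of the left sides at $\lambda$ and $\lambda/2$ tends to $2$ only if $\tau\to\infty$. This proves (b). ∎

#### 2.5.2. Universal Consistency

For the next two results we work in (G1), with the following additional conditions. The space $\mathcal X$ is compact and metric with at least two points, $\rho$ has full support, $\kappa$ is continuous and positive semidefinite, $T$ is injective, and $\mu_2<1$. A Gaussian kernel on a compact subset of Euclidean space satisfies these conditions.

**Theorem 2.9.** *Suppose Assumption 2 holds. If $J/\log N\to\infty$, both methods are consistent for every $p$ under which at least two classes occur. If $\liminf J/\log N<\infty$, there is a noisy $p$ for which neither is consistent.*

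*Proof.* *Step 1: the evidence.* Let $H=\mathbb E[-\log p(y_1\mid x_1)]$. Approximate $p$ by strictly positive simple functions and apply part 2 of Lemma 2.1. This shows that the infimum of $\ell$ over $L^2$ is $H$. The $\phi_k$ span $L^2(\rho)$, so $\inf_r\ell_r=H$. When $J/\log N\to\infty$, Lemma 2.6 therefore gives
$$\mathsf Q(Y)\ge e^{-JH-o(J)}.\tag{2.10}$$
By Lemma 2.7, the posterior concentrates on $\mathcal G_0=\{g:t(g)\le BJ\}$ for a large fixed $B$.

*Step 2: a splitting with $m=o(J)$.* Add the diagonal entries $\kappa(x_j,x_j)/d_j=O(1/N)$ to $A$. The result is positive semidefinite, and its trace tends to $\sum_k\mu_k$ by Mercer's theorem. Hence $\hat\mu_N\ge-C/N$, and for each fixed $n$,
$$\sum_{k>n}\max(\hat\mu_k,0)\le\sum_{k>n}\mu_k+o(1).$$
It follows that for each $\delta>0$ only $o(J)$ eigenvalues exceed $\delta/J$. Choose $\delta_N\to0$ slowly enough that the number $m$ of eigenvalues exceeding $\delta_N/J$ is still $o(J)$.

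On $\mathcal G_0$, monotonicity and log-convexity give $|\log(g(\mu)/g(0))|\le BJ|\mu|$. Set
$$b=g(0),\qquad s_k=\frac{g(\hat\mu_k)/b-1}{N},\qquad\Gamma=\Pi_m+g(A)(I-\Pi_m)/b .$$
Then $\|\Gamma-I\|\to0$ uniformly, so this is a splitting. Draw $F$ from the posterior. By Lemma 2.4(a) and (2.10),
$$\hat\ell(F)\le H+o(1)\tag{2.11}$$
with probability tending to one.

*Step 3: passing to unlabelled nodes.* We use the symmetrization argument of [20]. Fix $\delta\in(0,1)$, and define the bounded losses $\Lambda_j(F)=-\log(\Psi(F_j;y_j)+\delta)$. We claim that
$$\sup_{F\in\hat V_m}\Big|\frac1J\sum_{j\le J}\big(\Lambda_j(F)-\Lambda_{J+j}(F)\big)\Big|\to0.\tag{2.12}$$
Exchanging nodes $j$ and $J+j$ preserves the law of the data. We may therefore multiply the summands by independent random signs and condition on the data.

By part 4 of Lemma 2.1, the vector $(\Lambda_j(F))_{j\le2J}$ is determined to any fixed accuracy by the signs of $O(J)$ affine functions of $F$. On a space of dimension $qm$, these have at most $(CJ/m)^{qm}=e^{o(J)}$ sign patterns. Hoeffding's inequality and a union bound prove (2.12).

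Equations (2.11) and (2.12), with exchangeability of the unlabelled nodes, give $\mathbb E\Lambda_{J+1}(F)\le H+o(1)$. Given the features and the graph, $y_{J+1}$ is independent of $F$. Thus
$$\mathbb E\Lambda_{J+1}(F)=H-\log(1+M\delta)+\mathbb E\,{\rm KL}\Big(p(\cdot\mid x_{J+1})\,\Big\|\,\frac{\Psi(F_{J+1};\cdot)+\delta}{1+M\delta}\Big).$$
Apply Pinsker's inequality, and let $N\to\infty$ and then $\delta\to0$. We obtain $\mathbb E\|\Psi(F_{J+1};\cdot)-p(\cdot\mid x_{J+1})\|_1\to0$. Exchangeability and Lemma 2.4(b) now give consistency.

*Step 4: the converse.* Pass to a subsequence along which $J/\log N\to c<\infty$. Take $p(\cdot\mid x)=\Psi(\delta\phi_2(x)e;\cdot)$ with $e\notin\mathcal H$. Then $\ell_1-\ell_r\le\log M-H$, which tends to zero with $\delta$. For small $\delta$ we have $c<c_1$, so Theorem 2.8 gives convergence to $\Psi(f_1;\cdot)$ along the subsequence. This limit ranks the classes identically everywhere. The law $p$ does not, because $\phi_2$ changes sign. ∎

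The experiments in [10] truncate the covariance for numerical stability. Truncation also removes the logarithmic barrier, which shows that the barrier is not information-theoretic.

**Proposition 2.10.** *Replace $C_{\tau,\alpha}$ by $C_{\tau,\alpha}\Pi_n$, where $n\to\infty$, $n\log n=o(J)$, and ties between eigenvalues are broken uniformly at random. Then both methods are consistent for every $p$ under Assumption 2 alone.*

*Proof.* All parameter values admit the splitting $b=\gamma^2$, $\Gamma=I$, $m=n$. The set $\tau,\alpha,N\gamma^2\in[1,2]$ has hyperprior mass $e^{-o(J)}$, and on it $s_k\asymp1$ for all $k\le n$.

Fix $f\in V_r$. The event $\|F-\iota f\|_N\le1/n$ has prior probability at least $e^{-Cn\log n}$. On this event, the Cauchy–Schwarz inequality and (2.1) give
$$\frac1J\sum_{j\in Z'}|F_j-(\iota f)_j|^2\le\frac1{n^2J}\sum_{j\in Z'}\sum_{k\le n}\hat\phi_k(j)^2=O_{\mathbb P}(1/n).$$
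So $\hat\ell(F)=\ell(f)+o(1)$ by (2.2). This proves (2.10), and hence (2.11). Step 3 of the preceding proof applies unchanged. ∎

#### 2.5.3. Nearly-Disconnected Graphs With Fixed $\alpha$

We now turn to the regime of [10]. Fix $\alpha>0$, and apply either method to $(\tau,\gamma)$ only. The hyperprior condition is imposed on $(\log\tau,\log\gamma)$.

**Assumption 3.** The graph is a kernel graph with $\kappa=\kappa_0+\epsilon\kappa_1$, where $0<\epsilon=\epsilon_N\to0$, and the following hold.

(a) $\mathcal X$ is partitioned into $K$ clusters $\mathcal X_k$ of positive measure. The kernel $\kappa_0$ satisfies (G1) and vanishes between clusters, and its operator $T$ has eigenvalue $1$ with multiplicity exactly $K$.

(b) $\kappa_1$ is symmetric and lies between two positive constants.

(c) $p$ is noisy. One class $i_k$ is strictly the most probable throughout $\mathcal X_k$, and the $i_k$ are not all equal.

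Define the limiting objects from $\kappa_0$, with $\phi_1\propto\sqrt d$. Then $V_K$ is spanned by the functions $\sqrt d\,\mathbf 1_{\mathcal X_k}$, and the risk decouples over the clusters. Differentiating each cluster's convex risk at zero shows that
$$i_k\text{ is the unique most probable class under }\Psi(f_K(x);\cdot)\text{ for }x\in\mathcal X_k.\tag{2.13}$$
In particular $f_K\notin V_1$ and $\ell_K<\ell_1$.

**Theorem 2.11.** *Suppose Assumptions 2 and 3 hold.*

*(a) If $J/(N\epsilon^\alpha)\to0$, both methods converge to $\Psi(f_1;\cdot)$.*

*(b) If $J/(N\epsilon^\alpha)\to\infty$, both methods converge to $\Psi(f_K;\cdot)$, and $\tau\to0$ in posterior probability. In particular, all but a vanishing fraction of the nodes receive the class of their cluster.*

*(c) Suppose $\epsilon^\alpha\le N^{-1-\delta_0}$ for some $\delta_0>0$, and $J=o(N^{1/4})$. If $\log\tau$ and $\log\gamma$ have independent Cauchy priors, then also $\epsilon/\tau^2\to0$ in hierarchical posterior probability.*

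*Proof.* The perturbation changes $A$ by $O(\epsilon)$ in norm, and $\hat\phi_1(j)\propto\sqrt{d_j}$. Hence parts (a) and (b) of Proposition 2.3 hold with $m=K$, and $\iota$ can be chosen to map $V_1$ onto $\hat V_1$. Lemmas 2.2, 2.4 and 2.5 thus apply with the ranks $1$ and $K$.

We also have
$$1-\hat\mu_k\asymp\epsilon\quad(2\le k\le K),\qquad \|A\|_F\le C .$$
For the upper eigenvalue bound, apply the min-max principle to the degree-weighted cluster indicators. For the lower bound, use $w_{jk}\ge\epsilon/C$ and $d_j\asymp N$ to compare the Dirichlet form with that of the complete graph.

For every $(\tau,\gamma)$, the ratio $g(\mu)/g(0)$ lies between $1$ and $(1-\mu)^{-\alpha}$. Put $b=g(0)$, $s_k=g(\hat\mu_k)/(Nb)$ and $\Gamma_m=g(A)(I-\Pi_m)/b$. Since $\hat\mu_{K+1}$ is bounded away from one,
$$\pm(\Gamma_K-I)\preceq C|A|,\qquad\pm(\Gamma_1-I)\preceq C|A|+C\epsilon^{-\alpha}\Pi_K .\tag{2.14}$$
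Moreover $|A|\preceq\delta I+A^2/\delta$ for every $\delta>0$. By Lemma 2.2, $m=K$ always gives a splitting of the whole family, and $m=1$ does so in case (a).

(a) When $\tau^{2\alpha},\gamma^2\in[1/N,2/N]$, we have $s_1\asymp1$. This set has hyperprior mass $e^{-o(J)}$, so Lemmas 2.4(a) and 2.5(a) give $\mathsf Q(Y)\ge e^{-J\ell_1-o(J)}$. Lemma 2.5(b) with $r=m=1$ and (2.4) then show that $F$ concentrates at $\iota f_1$. Conclude with Lemma 2.4(b).

(b) Put $\beta_0=\max(\epsilon^\alpha,1/N)$. When $\tau^{2\alpha},\gamma^2\in[\beta_0,2\beta_0]$, we have $s_k\asymp1/(N\beta_0)\le1$ and $Js_k\to\infty$ for all $k\le K$. The argument for (a), with $r=m=K$, gives $\mathsf Q(Y)\ge e^{-J\ell_K-o(J)}$ and concentration at $\iota f_K$.

If $\tau$ is bounded away from zero, then all $s_k=O(1/N)$. Lemma 2.5(b) with $r=1$ bounds the evidence of such filters by $e^{-J\ell_1+o(J)}$. This is negligible because $\ell_1>\ell_K$.

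(c) Part (b) applies. By (2.1), (2.14) and ${\rm tr}|A|\le C\sqrt N$,
$$J\sup\|\Gamma_K'-I\|=O_{\mathbb P}(J^2/\sqrt N)\to0 .$$
So Lemma 2.4(a) holds with the factor $1+o(1)$. Let $U$ be a closed ball of fixed radius around $\iota f_K$ that does not meet $\hat V_1$. Its posterior probability tends to one. Writing $n_s$ for the prior density of $\theta$, it suffices to show that, for each fixed $B$,
$$\int_{\tau^2\le B\epsilon}\sup_Un_s\,d\pi=o\Big(\int\inf_Un_s\,d\pi\Big).\tag{2.15}$$

If $N^{-1-\delta_0}\le\tau^{2\alpha}\le N^{-1}$ and $N\gamma^2\in[1,2]$, then every $s_k\asymp1$. This set has hyperprior mass of order $(\log N)^{-3}$. The integral on the right of (2.15) is therefore at least of this order.

Now let $\tau^2\le B\epsilon$, and put $\beta=(\tau^2/\epsilon)^\alpha$. For $2\le k\le K$,
$$s_k\asymp\bar s:=\frac{\gamma^2+\beta}{N(\gamma^2+\tau^{2\alpha})}\le Cs_1 .$$
Since $U$ is a fixed distance from $\hat V_1$, and $qK\ge2$,
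$$\sup_Un_s\le C(\bar s/s_1)^{q/2}\,\bar s^{-qK/2}e^{-1/(C\bar s)}\le C(\bar s/s_1)^{1/2}\min(\bar s,1/\bar s).$$
There are three cases.

* If $\gamma^2\ge\min(\beta,N^{-1/2})$, then $\bar s\le CN^{-1/2}$.
* If $\gamma^2\le\tau^{2\alpha}$, then $\bar s\ge N^{\delta_0}/2$.
* Otherwise $\bar s\asymp\beta/(N\gamma^2)$ and $\bar s/s_1\asymp\beta$. Both $|\log\tau|$ and $|\log\gamma|$ exceed a multiple of $\log N$, so the hyperprior density is $O((\log N)^{-4})$.

The first two cases contribute a negative power of $N$ to the left side of (2.15). In the third, $\min(\bar s,1/\bar s)$ has a bounded integral over $\log\gamma$, and $\beta^{1/2}$ has a bounded integral over $\log\tau$. The left side is thus $O((\log N)^{-4})$, which proves (2.15). ∎

## 3. Multi-Class Classification: The One-Hot Method

### 3.1. Set-Up

The one-hot method of [10] uses $M$ independent latent fields and the classifier $S(v)=\arg\max_iv_i$. This classifier depends only on the projection of $v$ onto $\mathbf 1^\perp\cong\mathbb R^{M-1}$. In an orthonormal basis of that space, the projected fields are again independent with covariance $g(A)$. We are therefore in the setting of subsection 1.2, with $q=M-1$.

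### 3.2. Consistency Of Hierarchical One-Hot

**Theorem 3.1.** *Theorems 2.8, 2.9 and 2.11 and Proposition 2.10 hold for the one-hot method, for every fixed $M\ge2$.*

*Proof.* Section 2 used the form of $S$ only through scale invariance, Lemma 2.1 and (2.13). We verify the last two.

*Part 1.* $\Psi(\cdot;i)$ is the convolution of a Gaussian density with the indicator of a convex cone. It is thus analytic and Lipschitz, and it is log-concave as shown in [10, section 3.4]. Integrating over a fixed ball inside the cone gives the quadratic bound. As $|v|\to\infty$ in $\mathbf 1^\perp$, we have $\max_iv_i-\min_iv_i\to\infty$, so the smallest class probability tends to zero.

*Part 2.* We use the convex potential familiar from discrete choice theory [9]. The function $G(v)=\mathbb E\max_i(v_i+\eta_i)$ has gradient $\Psi(v;\cdot)$. For a strictly positive probability vector $a$,
$$G(v)-\langle a,v\rangle\ge(\min_ia_i)(\max_iv_i-\min_iv_i).$$
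The left side is invariant under translation by $\mathbf 1$ and coercive on $\mathbf 1^\perp$. At a minimizer, $\Psi(v;\cdot)=a$.

*Part 3.* By symmetry and strict monotonicity, $\Psi(v;i)>\Psi(v;i')$ exactly when $v_i>v_{i'}$. Take $\mathcal H$ to be the union of the hyperplanes $v_i=v_{i'}$.

*Part 4.* $\Psi(v;i)$ is the joint distribution function of the variables $\eta_{i'}-\eta_i$, evaluated at the differences $v_i-v_{i'}$. An increment of a joint distribution function is at most the sum of the marginal increments. It suffices to cut each difference at finitely many quantiles of $N(0,2)$.

*Property (2.13).* On $\mathcal X_k$ write $f_K=\theta\sqrt d$, and let $i\ne i_k$. If $\theta_i>\theta_{i_k}$, exchanging these two coordinates lowers the risk, because $p(i_k\mid x)>p(i\mid x)$. If $\theta_i=\theta_{i_k}$, move in the direction $e_{i_k}-e_i$. To first order, the two equal probabilities $\Psi(\cdot;i_k)$ and $\Psi(\cdot;i)$ rise and fall by the same positive amount, while the others are unchanged by symmetry. This also lowers the risk. Hence $\theta_{i_k}>\theta_i$. ∎

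## 4. Examples

In these examples each block has its own class. A label is correct with probability $1-\varrho$ and is otherwise uniform over the other classes, where $0<\varrho<1-1/M$. The information carried by one label is
$$I=\log M+(1-\varrho)\log(1-\varrho)+\varrho\log\frac{\varrho}{M-1}.$$

### 4.1. Stochastic Block Models

Take (G2) with $M$ equally likely blocks, where $\kappa=a$ within blocks and $\kappa=b$ between them, and $a>b>0$. The admissible ranks are $1$ and $M$, with
$$\mu_2=\dots=\mu_M=\frac{a-b}{a+(M-1)b},\qquad\ell_1-\ell_M=I .$$
There is a single transition, at
$$J_*=\frac{M(M-1)\,b}{2(a-b)\,I}\,\log N .$$
If $J/J_*$ tends to a finite limit above one, both methods are consistent. If the limit is below one, their predictions converge to the uniform distribution. This happens even though the eigenvectors identify the blocks for all but a vanishing fraction of the nodes, so that a vote within each block succeeds for any $J\to\infty$.

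### 4.2. Block Models Of Bounded Degree

Take (G3) with two blocks. Each node has $d_{\rm in}$ edges within its block and $d_{\rm out}\ge1$ edges to the other, where $d_{\rm in}$ is even and $d=d_{\rm in}+d_{\rm out}\ge3$. If $d_{\rm in}-d_{\rm out}>2\sqrt{d-1}$, the same transition occurs at
$$J_*=\frac{d_{\rm out}}{\big(d_{\rm in}-d_{\rm out}-2\sqrt{d-1}\big)\,I}\,\log N .$$
The threshold is inversely proportional to the distance of the informative eigenvalue from the spectral edge. If $d_{\rm in}-d_{\rm out}\le2\sqrt{d-1}$, the predictions converge to the uniform distribution for every finite $c$.

## 5. Conclusions

Hierarchical inference can learn the scaling of $\tau$ identified in [10], but only when the graph and the number of labels allow it. With $\alpha$ fixed, the label threshold is of order $N\epsilon^\alpha$. Learning $\alpha$ as well makes it logarithmic in $N$, with sharp constants determined by (1.3). Maximizing the evidence over all mixtures of heat kernels does not improve these constants. Truncating the spectrum removes the logarithmic cost.

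Our results concern posterior predictions with the normalized Laplacian and Gaussian latent noise. They do not cover other normalizations, bandwidths that shrink with $N$, or the minimizers of [10] evaluated at the learned parameters. The behaviour exactly at the jumps of $r(c)$ also remains open.

## Appendix A. Spectral Analysis Of Large Graphs

### A.1. Proof Of Proposition 2.3: Kernel And Random Graphs

Parts (a) and (b) are standard [12, 21], and we recall the argument. Set $a_N=1$ in (G1). Bernstein's inequality and a union bound give
$$\max_j|d_j/(Na_N)-d(x_j)|\to0 .$$
In particular $\hat\phi_1(j)\propto\sqrt{d_j}$ is bounded below.

For (G2) we use [13, Theorem 5.2]. It states that if the edges are independent with probabilities at most $\bar d/N$, and $\bar d\ge\log N$, then $\|W-\mathbb EW\|\le C\sqrt{\bar d}$ with probability tending to one. Applying it conditionally on the features gives
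$$A=A_0+E,\qquad\|A_0\|_F\le C,\qquad\|E\|=o(1/\log N),\tag{A.1}$$
where $A_0=D^{-1/2}\,\mathbb E[W\mid x]\,D^{-1/2}$. In (G1) this holds with $E=0$.

Up to $o(1)$ in Frobenius norm, $A_0$ is the kernel of $T$ sampled at the pairs $(x_j,x_k)$, $j\ne k$, and divided by $N$. Truncate the eigenexpansion of that kernel to a finite sum. The expected squared Frobenius error tends to the squared $L^2$ norm of the remainder, which can be made arbitrarily small. The sampled eigenfunctions in the finite sum are asymptotically orthonormal, by the law of large numbers.

Weyl's inequality now gives (a), and the Davis–Kahan theorem gives convergence of the eigenspaces. To define $\iota$, project each sampled $\phi_k$ onto the corresponding group of eigenvectors of $A$, and apply Gram–Schmidt. This proves (b).

For (c), choose an admissible $m\ge r$ with $B\mu_{m+1}<1/4$. Then $\Gamma=e^{tA}(I-\Pi_m)$ has norm at most $N^{1/4}$ for all $t\le B\log N$. Fix $\delta>0$, and let $\tilde\Pi$ project onto the eigenvalues of modulus greater than $\delta/(B\log N)$. By (A.1) its rank is $O(\log^2N)$, and
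$$\pm(\Gamma-I)\preceq(e^\delta-1)I+N^{1/4}\tilde\Pi .$$
Since $J=O(\log N)$, Lemma 2.2 applies. ∎

### A.2. Proof Of Proposition 2.3: Regular Block Models

The functions of $x_j$ form an invariant subspace on which $A$ acts as $T$. The theorem of Bordenave and Collins [3] on random lifts states that, on the orthogonal complement, $A$ has norm at most $\mu_*+o(1)$ in probability. Parts (a) and (b) follow, with $\iota f=(f(x_j))_j$.

For (c), let $m$ be the number of eigenvalues of $T$ above $\mu_*$. Put $t_N=B\log N$ and $b(t)=\int e^{t\mu}\sigma(d\mu)$. Walks of length $t_N$ need not stay in tree-like neighbourhoods, so we first approximate the heat kernel by a polynomial of much lower degree. We use Carne's Chebyshev expansion [4].

Let $X_t$ be continuous-time simple random walk on $\mathbb Z$ with unit jump rate, and let $\mathsf T_k$ be the Chebyshev polynomials. The characteristic function of $X_t$ gives
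$$e^{t(z-1)}=\mathbb E\,\mathsf T_{|X_t|}(z),\qquad z\in[-1,1].$$
Fix a small $\beta\in(0,1)$, and put $n=\lceil2\beta t_N\rceil$ and $a=\mu_*+\beta^2/4<1$. Define
$$P_t(\mu)=\frac{e^{ta}}{b(t)}\,\mathbb E\big[\mathsf T_{|X_t|}(\mu-a+1)\,\mathbf 1_{|X_t|\le n}\big].$$

For $t\le t_N$, Chernoff's bound gives $\mathbb P(|X_t|>n)\le2e^{-\beta^2t_N}$. Since $\sigma$ charges $[\mu_*-\beta^2/4,\mu_*]$, we also have $e^{ta}/b(t)\le Ce^{\beta^2t_N/2}$. Finally, $|\mathsf T_k|\le1$ on $[-1,1]$ and $|\mathsf T_k|\le4^k$ on $[1,2]$. For $\beta$ small enough, it follows that $d^{2n+2}\le N^{1/10}$ and, uniformly in $t\le t_N$,
$$\sup_{[-1,a]}\big|P_t(\mu)-e^{t\mu}/b(t)\big|\le Ce^{-\beta^2t_N/2}\to0,\qquad\sup_{[-1,1]}|P_t|\le N^{1/4}.$$
Consequently, in operator norm,
$$\Gamma:=e^{tA}(I-\Pi_m)/b(t)=P_t(A)-P_t(A)\Pi_m+o(1).$$
The entries of $P_t(A)\Pi_m$ are $O(N^{-3/4})$, because the first $m$ eigenvectors are bounded. Also $\|\Gamma\|\le2N^{1/4}$.

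If the ball of radius $n$ around $j$ is a tree, then $P_t(A)_{jj}=\int P_t\,d\sigma=1+o(1)$. If $j$ and $k$ are more than $n$ apart, then $P_t(A)_{jk}=0$. Revealing the edges of a ball one at a time shows that it fails to be a tree with probability $O(d^{2n+2}/N)=O(N^{-9/10})$. Two given nodes are within distance $n$ with probability at most of the same order.

With probability tending to one, the labelled nodes therefore have tree-like balls and are pairwise more than $n$ apart. This gives $\|\Gamma'-I\|\to0$. The nodes whose balls are not trees contribute $O_{\mathbb P}(N^{1/4-9/10})$ to the average of $|\Gamma_{jj}-1|$. Hence $\Delta(\Gamma)\to0$ uniformly in $t\le t_N$. ∎
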